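# Minimax Theory of Decentralized Diffusion Models under Unknown Partitions: Merging Saturates, Rerouting Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized diffusion model trains one expert on each part of a dataset. To generate a sample, one can *merge* the experts, by drawing one in proportion to its sample size and running it to the end. One can also *reroute*, by drawing a new expert at every step. Existing guarantees assume accurate experts and do not say whether rerouting gains anything. We prove that it does when there are at least three institutions and the partition is arbitrary and unknown to them.

For $\beta$-Hölder densities on the $d$-dimensional torus that are bounded away from zero, the minimax total variation error of merging is $\Theta(n^{-2/(d+4)})$ for every $\beta\ge2$. The lower bound covers all local learning algorithms and holds even for exactly balanced partitions. A rerouted sampler with empirical experts and an extrapolated final phase attains the centralized rate $n^{-\beta/(2\beta+d)}$ for every partition. For identity-covariance Gaussians with mean in the unit ball, merging needs $2^{\Omega(\min\{d,\varepsilon^{-1/2}\})}$ samples to reach a small error $\varepsilon$, while rerouting needs $O(d/\varepsilon^2)$.

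## 1 Introduction

Diffusion probabilistic models (DPMs) generate data by reversing a noising process (Ho et al., 2020; Song et al., 2021). Trained on a pooled dataset, they can attain minimax rates for smooth densities (Oko et al., 2023; Dou et al., 2024).

Decentralized DPMs split the data among $L$ institutions, train one expert at each, and combine the experts through a router (Golatkar et al., 2023; McAllister et al., 2025). Anonymous (2026) gave a total variation (TV) analysis of the sampler that draws a new expert at every step, for an arbitrary partition. Tang et al. (2026) gave a Wasserstein analysis of its ODE version. Both analyses take the accuracy of the experts as an assumption.

Under that assumption a router seems unnecessary, since one can draw a label once and run that expert alone. Anonymous (2026) calls this naive merging and compares it experimentally with rerouting (Algorithms 4 and 3 there). Neither method wins throughout. Merging also describes the common practice of pooling synthetic data from locally trained generators.

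This leaves two statistical questions. Does training in isolation cost samples? Does rerouting do anything that merging cannot? The difficulty is that the pooled distribution may be simple while each institution sees an irregular piece of it. No expert can then be very accurate, and everything depends on whether the experts' errors can be made to cancel.

We determine how far they can cancel under merging, and show that rerouting removes the resulting barrier.

**Table 1.** Worst case over unknown partitions into $L\ge3$ parts, with $n$ samples in total.

| Method | TV error, Hölder class of Assumption 3.3 | Samples for small error $\varepsilon$, $\mathcal N(\theta,I_d)$ with $\lvert\theta\rvert\le1$ |
|---|---|---|
| Centralized (classical) | $\Theta(n^{-\beta/(2\beta+d)})$ | $O(d/\varepsilon^2)$ |
| Merging, best local learners (**this paper**) | $\Theta(n^{-2/(d+4)})$ | $2^{\Omega(\min\{d,\varepsilon^{-1/2}\})}$ |
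| Rerouting (**this paper**) | $\Theta(n^{-\beta/(2\beta+d)})$ | $O(d/\varepsilon^2)$ |

The closest classical results are the second-order saturation of positive linear operators (Korovkin, 1960) and of nonnegative kernel estimators (Rosenblatt, 1971). They assume linearity, and nonlinear nonnegative estimators escape them (Terrell & Scott, 1980). We assume nothing about the learners. Approximate linearity is derived from accuracy under all partitions.

Two recent results address different questions. Cortes et al. (2026) prove a lower bound for static gates that must serve unknown mixture weights. In our setting the weights are observed, and exact experts with the true weights would merge with no error. The paper on personalized federated diffusion (2026) studies joint training for client-specific targets.

**Our contributions.**

- Theorem 3.5 is a sample complexity lower bound for every merging rule with $L\ge3$. It applies even when the pooled density is known to be one of $d+1$ given Gaussians.
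- Theorem 3.6 gives the exact minimax rate of merging over Hölder classes with $\beta\ge2$. It also shows that rerouting attains the centralized rate, with constants independent of $L$.
- Theorem 3.7 gives a superpolynomial separation for Gaussians. Its router is constant, so the gain comes entirely from redrawing the label.

**Organization.** Section 2 defines the two ways of sampling. Section 3 states the results, and Section 4 proves the lower bound from four lemmas. Section 5 constructs the rerouted samplers. The appendices contain the remaining proofs.

## 2 Preliminaries

**Notation.** The space $\mathcal X$ is $\mathbb R^d$ or $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We identify densities with measures. For a signed measure $\mu$, we write $\mu_\pm$ for its positive and negative parts, $\|\mu\|=|\mu|(\mathcal X)$, and $\langle\mu,\psi\rangle=\int\psi\,d\mu$. Thus $\|P-Q\|=2\,\mathrm{TV}(P,Q)$.

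### 2.1 Diffusion models

Let $\phi_t$ be the density of $\mathcal N(0,tI)$, wrapped when $\mathcal X=\mathbb T^d$. For a data density $f$, put $f_t=f*\phi_t$ and $s_t=\nabla\log f_t$. Run the diffusion with drift $s_t$ and unit noise as $t$ decreases. If it starts from $f_{t_{\max}}$, its law at level $t$ is $f_t$ (Anderson, 1982).

### 2.2 Merging and rerouting

A *partition* is a measurable map $\ell:\mathcal X\to[L]$. It is *balanced* for $f$ if each part has probability $1/L$. The data $Y_1,\dots,Y_n$ are i.i.d. from $f\in\mathcal F$. Institution $l$ holds the multiset $D_l$ of the $n_l$ points with label $l$. The institutions know $n$, $L$ and $\mathcal F$, but not $f$ or $\ell$.

In a **merging rule**, institution $l$ computes a probability measure $\hat P_l$ as an arbitrary measurable function of $D_l$ and shared randomness $\omega$, independent of the data. The generated law and the *risk* are

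$$
\hat P=\sum_{l=1}^L\frac{n_l}{n}\hat P_l,\qquad \mathfrak R=\sup_{f\in\mathcal F}\ \sup_{\ell}\ \mathbb E\|\hat P-f\|.
$$

In a **rerouted sampler**, institution $l$ computes a score $\hat s^l_t$ from $D_l$. A basic step from level $t$ to $t-h$ is

$$
l\sim a_t(x),\qquad x\leftarrow x+h\,\hat s^l_t(x)+\sqrt h\,\xi,\qquad \xi\sim\mathcal N(0,I), \tag{1}
$$

where the router $a_t(x)$ is a probability vector on $[L]$.

Some routers only reproduce merging.

**Proposition 2.1.** *Let expert $l$ be a Markov chain with kernels $\mathsf K^l_j$ and marginals $q^l_j$, and let $q_j=\sum_l\frac{n_l}{n}q_j^l$. Start from $q_0$, and at step $j$ apply $\mathsf K_j^l$ with probability $a^l_j=\frac{n_l}{n}\,dq^l_j/dq_j$. The resulting chain has marginals $q_j$.*

*Proof.* One step maps $q_j$ to $\sum_l(a_j^lq_j)\mathsf K_j^l=\sum_l\frac{n_l}nq_j^l\mathsf K_j^l=q_{j+1}$. ∎

Our lower bounds therefore also cover the Bayes router fitted to the experts' own trajectories. This is the idealized form of the proposal of McAllister et al. (2025) to train the router on expert samples instead of private data.

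## 3 Minimax Theory of Decentralized DPMs

### 3.1 Assumptions

**Assumption 3.1.** *The class $\mathcal F$ contains densities $f_0>0$ and $f_1,\dots,f_k$ whose ratios $r_i=f_i/f_0$ are independent and have no atoms under $f_0$. Moreover, for some $K\ge1$, the $v$-quantile $z_v$ of each $r_i$ satisfies*

$$
f_0\big(z_v<r_i\le z_v+(1+z_v)w\big)\le\frac{Kw}{\bar v},\qquad \bar v=\min(v,1-v),
$$

*for all $v\in(0,1)$ and $w>0$.*

**Remark 3.2.** The Gaussians $f_0=\mathcal N(0,I)$ and $f_i=\mathcal N(e_i,I)$ satisfy this for every $k\le d$, with $K=2$. Indeed, $r_i=e^{x_i-1/2}$ has density at most $(1+e)/(\sqrt{2\pi}(1+z))$ at $z$.

**Assumption 3.3.** *For some $\beta\ge2$ and $\Lambda>1$, $\mathcal F$ is the class of densities on $\mathbb T^d$ with $f\ge1/\Lambda$ and $\|f\|_{C^\beta}\le\Lambda$.*

The norm is the sum of the sup norms of all derivatives of order below $\beta$, plus the $(\beta+1-\lceil\beta\rceil)$-Hölder constants of the highest ones.

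**Remark 3.4.** Assumption 3.3 implies Assumption 3.1 with $k=d$. Take $f_0=1$ and $f_i=1+a\cos2\pi x_i$, with $a\in(0,1/2]$ small. Then $z_v=1-a\cos\pi v$, and for $v<v'\le1$,

$$
z_{v'}-z_v=2a\sin\tfrac{\pi(v+v')}2\sin\tfrac{\pi(v'-v)}2\ge2a\,\bar v\,(v'-v).
$$

So $K=2/a$ works.

### 3.2 Main results

**Theorem 3.5 (Main Theorem).** *There is an absolute constant $c>0$ such that the following holds. Let $L\ge3$ and let $\mathcal F$ satisfy Assumption 3.1. If a merging rule has risk at most $\varepsilon\in(0,c/(Kk^2)]$, then*

$$
n\ \ge\ \frac{c}{\varepsilon^2}\left(\frac{c}{Kk^2\varepsilon}\right)^{k/2}.
$$

**Theorem 3.6 (Smooth densities).** *Under Assumption 3.3, there are $c,C>0$ depending only on $(d,\beta,\Lambda)$ such that the following hold for all $n\ge3$.*

*(a) For every $L\ge3$, the infimum over merging rules satisfies*

$$
c\,n^{-2/(d+4)}\le\inf\mathfrak R\le C\,n^{-2/(d+4)}.
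$$

*This remains true if the risk is taken over balanced partitions only.*

*(b) For every $L$, every partition and every $f\in\mathcal F$, the output law $\hat Q$ of Algorithm 1, given the data, satisfies*

$$
\mathbb E\|\hat Q-f\|\le C\,n^{-\beta/(2\beta+d)}.
$$

The rate in (b) is optimal even for estimators that see the pooled data (Yang & Barron, 1999). So rerouting is polynomially more accurate than merging whenever $\beta>2$.

**Theorem 3.7 (Gaussians).**

*(a) Let $L\ge3$, and let $\mathcal F$ contain $\mathcal N(\theta,I_d)$ for $\theta\in\{0,e_1,\dots,e_d\}$. Every merging rule has risk at least $c_d\,n^{-2/(d+4)}$, with $c_d>0$. Moreover, for an absolute $c>0$, risk at most $\varepsilon\le c^2$ requires*

$$
n\ge c\,\varepsilon^{-2}\,2^{\min\{d,\lfloor c/\sqrt\varepsilon\rfloor\}}.
$$

*(b) For every $L$, every partition and every $|\theta|\le1$, the sampler of Section 5.2, which uses the constant router $a^l=n_l/n$, satisfies*

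$$
\mathbb E\|\hat Q-\mathcal N(\theta,I_d)\|\le4\sqrt{d/n}.
$$

At $\varepsilon=c^2/d^2$, merging thus needs $\Omega(2^d)$ samples, while $O(d^5)$ suffice for rerouting.

## 4 Proof of the Main Theorem via Approximate Markov Maps

The proof has three steps. First, an institution's expected output must be nearly additive in its data density. Second, a nearly additive positive map that fixes $f_0,\dots,f_k$ must preserve fine random patterns. Third, preserving such patterns creates sampling noise that the other institutions cannot cancel.

### 4.1 Forcing additivity with a third institution

A *split* of $f$ is a decomposition $f=\sum_lg_l$ with $g_l\ge0$. Under a split, the labeled points $(y,l)$ are i.i.d. with density $g_l(y)$. The law of $D_l$ depends only on $g_l$, so we can define

$$
M_l(g_l)=\mathbb E\Big[\frac{n_l}{n}\hat P_l\Big].
$$

This is a nonnegative measure of mass $\int g_l$.

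Consider a map $S$ into signed measures, defined on every $g$ with $0\le g\le f_i$ for some $i\in\{0,\dots,k\}$. We call it **$\eta$-Markov** if, for each $i$:

- **(M1)** $\|S(g+g')-S(g)-S(g')\|\le\eta$ whenever $g,g'\ge0$ and $g+g'\le f_i$.
- **(M2)** $\|S(g)_-\|\le\eta$ and $S(g)(\mathcal X)=\int g$ whenever $0\le g\le f_i$.
- **(M3)** $\|S(f_i)-f_i\|\le\eta$.

**Lemma 4.1.** *A merging rule with risk at most $\varepsilon$ has expected error at most $\varepsilon$ under every split of every $f\in\mathcal F$. If $L\ge3$, its map $M_1$ is $4\varepsilon$-Markov.*

### 4.2 Preserving fine patterns via random pasting

Let $S$ be $\eta$-Markov with $0<\eta\le1$. Write $e(g)=\|S(g)-g\|$, and for a set $A$ write $e(A)=e(f_01_A)$. Define $H_{i,v}=\{r_i>z_v\}$ for $0<v<1$, and $H_{i,1}=\emptyset$.

**Lemma 4.2.** *For $0<v<1$, we have $e(H_{i,v})\le109\sqrt{K\eta/\bar v}$.*

Fix $N=2^b$ with $b\ge1$. For $1\le i\le k$ and $1\le j\le b$, let

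$$
B_{i,j}=\bigcup_{q=1}^{2^{j-1}}\Big(H_{i,(2q-1)/2^j}\setminus H_{i,2q/2^j}\Big).
$$

This set records the $j$-th binary digit of the quantile level of $r_i$. Under $f_0$, these $J=kb$ sets are independent and have probability $1/2$. List them as $B_1,\dots,B_J$.

The first $J-1$ of them generate $m=N^k/2$ cells $Q_1,\dots,Q_m$, each of probability $1/m$. For uniform $\sigma\in\{\pm1\}^m$, put

$$
\psi_q=1_{Q_q}\,(1_{B_J}-1_{B_J^c}),\qquad \psi_\sigma=\sum_q\sigma_q\psi_q,\qquad g_\sigma=\tfrac13f_0(1+\delta\psi_\sigma).
$$

Note that $\int\psi_qf_0=0$ and $|\psi_\sigma|=1$.

**Lemma 4.3.** *There is an absolute $c_0>0$ such that, if $kN\sqrt{K\eta}\le c_0$ and $0\le\delta\le1/2$, then*

$$
\mathbb E_\sigma\langle S(g_\sigma),\psi_\sigma\rangle\ge\delta/6-8\eta .
$$

Applying (M1) cell by cell would cost $N^k\eta$, which is far too much. The proof instead builds the random pattern one digit at a time and pays only once for each digit.

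### 4.3 Bounding the response by the sampling noise

Let $\pi$ be a probability vector on $[L]$, and let $\kappa_l\in\{-1,0,1\}$ satisfy $\sum_l\pi_l\kappa_l=0$. Put $I=\{l:\kappa_l=1\}$. Then $g_l^\sigma=\pi_lf_0(1+\delta\kappa_l\psi_\sigma)$ is a split of $f_0$.

**Lemma 4.4.** *Suppose a merging rule has expected error at most $\varepsilon$ under each of these splits. If $\delta\le1/2$ and $n\delta^2\le m/4$, then*

$$
\mathbb E_\sigma\Big\langle\sum_{l\in I}M_l(g_l^\sigma),\psi_\sigma\Big\rangle\le3\varepsilon .
$$

**Proof of Theorem 3.5.** Take $S=M_1$ and $\eta=4\varepsilon$. Let $N$ be the largest power of two with $kN\sqrt{K\eta}\le c_0$. If $c$ is small enough, then $\eta\le1$, $N\ge2$ and $N\ge(c/(Kk^2\varepsilon))^{1/2}$.

Choose $\pi=(\frac13,\frac13,\frac13,0,\dots)$, $\kappa=(1,-1,0,\dots)$ and $\delta=\min\{1/2,\sqrt{m/(4n)}\}$. Lemmas 4.3 and 4.4 give $\delta/6-32\varepsilon\le3\varepsilon$, that is, $\delta\le210\varepsilon$. For small $c$ this is below $1/2$. Hence

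$$
n\ge \frac{m}{4\cdot210^2\,\varepsilon^2}=\frac{N^k}{8\cdot210^2\,\varepsilon^2}.\qquad∎
$$

**The lower bounds in Theorems 3.6 and 3.7.** With $k=d$, Remarks 3.2 and 3.4 give $n\gtrsim\varepsilon^{-2-d/2}$ for small $\varepsilon$. Hence the risk is $\gtrsim n^{-2/(d+4)}$ in both settings.

For the exponential bound, let $c$ be the constant of Theorem 3.5. Take $c'=\min\{c,\sqrt{c/8}\}$ and $k=\min\{d,\lfloor c'/\sqrt\varepsilon\rfloor\}$. For $\varepsilon\le c'^2$ we have $k\ge1$ and $c/(2k^2\varepsilon)\ge4$, so $n\ge c'\varepsilon^{-2}2^k$.

Balanced partitions are treated in Appendix B.

## 5 Attaining the Centralized Rate by Rerouting

### 5.1 Smooth densities

Constants in this subsection depend only on $(d,\beta,\Lambda)$. Define

$$
\hat f_t^l=\frac1n\sum_{y\in D_l}\phi_t(\cdot-y),\qquad \hat f_t=\sum_l\hat f_t^l,\qquad \hat s_t^l=\nabla\log\hat f_t^l,\qquad a_t^l=\frac{\hat f_t^l}{\hat f_t}.
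$$

These experts and this router are the exact minimizers of the empirical denoising and classification losses. The router is a softmax of logits $\log\hat f_t^l$, each computed by one institution. Empty institutions are never selected.

Early-stopped experts have laws $\hat P_l=(n/n_l)\hat f^l_t$, which merge to $\hat f_t$. For $t\le1$,

$$
\mathbb E\|\hat f_t-f_t\|\le\Big(\frac{\Lambda}{n}\int\phi_t^2\Big)^{1/2}\le C(nt^{d/2})^{-1/2},\qquad \|f_t-f\|\le Ct. \tag{2}
$$

Taking $t=n^{-2/(d+4)}$ proves the upper bound in Theorem 3.6(a).

To do better, we keep the same experts and continue below the stopping level by extrapolating in the noise level. This is a score version of the bandwidth extrapolation of Terrell & Scott (1980). A related score correction appears in Epstein et al. (2025).

Let $\tau=n^{-2/(2\beta+d)}$ and $\nu=\lceil\beta\rceil$. Let $c_j(z)=\prod_{i\in[\nu],\,i\ne j}\frac{z-i}{j-i}$ be the Lagrange polynomials for the nodes $1,\dots,\nu$. Let $t_{\max}$ be the least multiple of $\tau$ that is at least $\log n$, and set $h=\tau/\lceil t_{\max}\tau^{-\beta-3}\rceil$.

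> **Algorithm 1 (Rerouting with an extrapolated final phase).**
>
> Draw $x$ uniformly from $\mathbb T^d$. For $t=t_{\max},t_{\max}-h,\dots,h$:
>
> 1. If $t>\tau$, set $(u,w)=(t,1)$. Otherwise draw $j$ uniformly from $[\nu]$ and set $(u,w)=(j\tau,\ \nu\,c_j(t/\tau))$.
> 2. Draw $l\sim a_u(x)$ and $\xi\sim\mathcal N(0,I)$.
> 3. Set $x\leftarrow x+h\,w\,\hat s_u^l(x)+\sqrt h\,\xi \pmod 1$.
>
> Return $x$.

The algorithm takes $O(n^3)$ steps, each with one router call and one expert call. Since $\sum_la^l_t\hat s^l_t=\hat s_t:=\nabla\log\hat f_t$, its mean drift does not depend on the partition:

$$
\hat b_t=\hat s_t\quad(t>\tau),\qquad\qquad \hat b_t=\sum_{j=1}^\nu c_j(t/\tau)\,\hat s_{j\tau}\quad(t\le\tau).
$$

Let $\tilde Q$ be the output law of the diffusion with drift $\hat b$, started from the uniform law at level $t_{\max}$.

**Lemma 5.1.** *For every dataset and partition, $\|\hat Q-\tilde Q\|\le C\tau^{\beta/2}$.*

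**Lemma 5.2.** *For all $x$ and $0\le t\le\tau$, $\mathbb E|\hat b_t(x)-s_t(x)|^2\le C\tau^{\beta-1}$.*

**Proof of Theorem 3.6(b).** We have $\|\hat f_{t_{\max}}-1\|\le Ce^{-2\pi^2t_{\max}}\le C/n$. So at level $\tau$ the diffusion is within $C/n$ of $\hat f_\tau$. Since $n\tau^{d/2}=\tau^{-\beta}$, (2) shows that restarting it from $f_\tau$ costs at most $C\tau^{\beta/2}$ in expectation.

We compare the restarted diffusion with the true reverse diffusion by Girsanov's theorem, as in Chen et al. (2023). Both drifts are bounded, and the KL divergence between the path laws is

$$
\frac12\int_0^\tau\!\!\int|\hat b_t-s_t|^2f_t\,dx\,dt.
$$

By Lemma 5.2 its expectation is at most $C\tau^\beta$. Pinsker's inequality and Lemma 5.1 give $\mathbb E\|\hat Q-f\|\le C\tau^{\beta/2}=Cn^{-\beta/(2\beta+d)}$. ∎

### 5.2 Gaussians with a constant router

Let $\bar Y_l$ be the mean of $D_l$. Expert $l$ uses the score of its locally fitted Gaussian,

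$$
\hat s^l_t(x)=-\frac{x-\bar Y_l}{1+t}.
$$

We run (1) with $a^l=n_l/n$, $h=1/n$ and $t_{\max}=n$, starting from $\mathcal N(0,(1+n)I)$.

Drawing the label once would mix the local Gaussians. Redrawing it at every step averages their means, and the selection biases cancel. Appendix C.3 turns this into a proof of Theorem 3.7(b).

## 6 Conclusion

With three or more institutions and an unknown partition, merging cannot exploit smoothness beyond order two in the worst case. Rerouting recovers the centralized rate, which gives a statistical reason for switching experts during sampling.

The lower bound does not cover two institutions, known or regular partitions, or post-processing of the merged law. The upper bounds use explicit experts instead of trained networks. Their step counts are not optimized, and they carry no privacy guarantee.

# Appendix

## A Proofs for the Merging Lower Bound

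### A.1 Proof of Lemma 4.1

**From partitions to splits.** Fix a split of $f$. Divide $\mathcal X$ into dyadic cubes of side $2^{-j}$. Independently give each cube $Q$ with $f(Q)>0$ the label $l$ with probability $g_l(Q)/f(Q)$. This defines a random partition, under which the expected error is at most $\varepsilon$.

The $n$ points fall in distinct cubes with probability at least $1-n^2\max_Qf(Q)$, which tends to $1$ as $j\to\infty$. On that event their labels are conditionally independent. So the labeled sample is $o(1)$-close in TV to one drawn under the split

$$
g_l^{(j)}=f\sum_Q1_Q\,\frac{g_l(Q)}{f(Q)}.
$$

By martingale convergence, $g_l^{(j)}\to g_l$ in $L^1$. The loss is at most $2$, so the expected error under the original split is at most $\varepsilon$. Jensen's inequality gives

$$
\Big\|\sum_lM_l(g_l)-f\Big\|\le\varepsilon. \tag{3}
$$

**The Markov property.** Condition (M2) is immediate, and $M_l(0)=0$. The split $(f_i,0,\dots,0)$ gives (M3).

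For (M1), apply (3) to the two splits

$$
(g,\ g',\ f_i-g-g',\ 0,\dots)\qquad\text{and}\qquad(g+g',\ 0,\ f_i-g-g',\ 0,\dots).
$$

Subtracting gives $\|M_1(g)+M_2(g')-M_1(g+g')\|\le2\varepsilon$. The case $g=0$ gives $\|M_2(g')-M_1(g')\|\le2\varepsilon$. Together they prove (M1) with $\eta=4\varepsilon$. ∎

### A.2 Technical tools

Write $\Delta(g)=S(g)-g$. This map satisfies (M1), and $\Delta(g)$ has total mass zero, so $e(g)=2\|\Delta(g)_+\|$. By (M2), $e(g)\le2\int g+2\eta$.

**Lemma A.1.** *Let $0\le g\le g'\le f_i$ and $\lambda\in[0,1]$. Then:*

*(i) $\|(S(g)-g')_+\|\le e(g')+2\eta$.*

*(ii) $\|S(\lambda g)-\lambda S(g)\|\le3\eta$. In particular, $e(\lambda f_i)\le4\eta$.*

*Proof.* (i) Up to an error of norm $\eta$, we have $S(g)-g'=\Delta(g')-S(g'-g)$. Now use (M2).

(ii) We use the doubling argument of Hyers (1941). Put $F(\lambda)=S(\lambda g)-\lambda S(g)$, and let $F^*=\sup_\lambda\|F(\lambda)\|$, which is finite by (M2). By (M1),

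$$
\|F(2\lambda)-2F(\lambda)\|\le\eta\quad(\lambda\le\tfrac12),\qquad \|F(\lambda)+F(1-\lambda)\|\le\eta.
$$

Hence $F^*\le(F^*+\eta)/2+\eta$, so $F^*\le3\eta$. ∎

**Lemma A.2 (Pasting).** *Let $B$ be a fixed set. Let $A'$ and $A''$ be finitely valued random sets with the same law, not necessarily independent. Then $A=(A'\cap B)\cup(A''\cap B^c)$ satisfies*

$$
\mathbb E\,e(A)\le\mathbb E\,e(A')+4e(B)+19\eta .
$$

*Proof.* By (M1) and (M3), $e(B^c)\le e(B)+2\eta$. Let $0\le g\le f_0$. Lemma A.1(i) and (M2) give

$$
|S(g1_B)|(B^c)\le e(B)+3\eta,\qquad |S(g1_{B^c})|(B)\le e(B)+5\eta .
$$

Up to an error of norm $\eta$,

$$
S(g1_B)-1_BS(g)=1_{B^c}S(g1_B)-1_BS(g1_{B^c}).
$$

Therefore $\|\Delta(g1_B)-1_B\Delta(g)\|\le2e(B)+9\eta$. The same two estimates give this bound for $\|\Delta(g1_{B^c})-1_{B^c}\Delta(g)\|$.

One more use of (M1) yields

$$
e(A)\le|\Delta(f_01_{A'})|(B)+|\Delta(f_01_{A''})|(B^c)+4e(B)+19\eta .
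$$

Since $A'$ and $A''$ have the same law, the expectations of the first two terms sum to $\mathbb E\,e(A')$. ∎

### A.3 Proof of Lemma 4.2

The minimum of two fixed points of a Markov operator is again fixed. This fact underlies $L^1$ versions of Korovkin's theorem (see Wulbert, 1968), and we first prove an approximate form of it.

For $z\ge0$, let $p_z=\min(f_i,zf_0)$. Suppose $0\le\lambda\le1$ and $\lambda z\le1$. By Lemma A.1, both $(S(\lambda p_z)-\lambda f_i)_+$ and $(S(\lambda p_z)-\lambda zf_0)_+$ have norm at most $6\eta$. At every point, $\lambda p_z$ equals $\lambda f_i$ or $\lambda zf_0$. So $\|\Delta(\lambda p_z)_+\|\le12\eta$, and

$$
e(\lambda p_z)\le24\eta. \tag{4}
$$

Now take

$$
z=z_v,\qquad w=\sqrt{\eta\bar v/K}\le1,\qquad z'=z+(1+z)w,\qquad \lambda=\frac1{2(1+z)}.
$$

Then $\lambda z'\le1$. The ramp $u=(p_{z'}-p_z)/(z'-z)$ satisfies $\lambda p_{z'}=\lambda p_z+\frac w2u$. By (4) and (M1), $e(\frac w2u)\le49\eta$. Lemma A.1(ii) then gives $e(u)\le104\eta/w$.

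Finally, $0\le u\le f_01_{H_{i,v}}$, and the difference has integral at most $Kw/\bar v$ by Assumption 3.1. Hence

$$
e(H_{i,v})\le\frac{104\eta}{w}+\frac{2Kw}{\bar v}+3\eta\le109\sqrt{K\eta/\bar v}.\qquad∎
$$

### A.4 Proof of Lemma 4.3

Constants in this proof are absolute. We use

$$
\sum_{q=1}^{2^j-1}\min(q2^{-j},1-q2^{-j})^{-1/2}\le3\cdot2^j.
$$

By (M1) and Lemma 4.2,

$$
e(B_{i,j})\le\sum_{q=1}^{2^j-1}e(H_{i,q/2^j})+2^j\eta\le C\,2^j\sqrt{K\eta}.
$$

Summing over $i$ and $j$ gives $\sum_{s=1}^J(e(B_s)+\eta)\le CkN\sqrt{K\eta}$.

Let $A_s$ be a uniformly random union of the cells generated by $B_1,\dots,B_s$. Then $A_0\in\{\emptyset,\mathcal X\}$, so $e(A_0)\le\eta$. Pasting two independent copies of $A_{s-1}$ along $B_s$ produces the law of $A_s$.

The set $A_\sigma=\{\psi_\sigma=1\}$ is obtained by pasting $A_{J-1}$ and its complement along $B_J$. These two sets also have the same law. Applying Lemma A.2 a total of $J$ times gives

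$$
\mathbb E\,e(A_\sigma)\le CkN\sqrt{K\eta}\le\tfrac14
$$

when $c_0$ is small enough.

Since $g_\sigma=\frac{1-\delta}3f_0+\frac{2\delta}3f_01_{A_\sigma}$, (M1) and Lemma A.1(ii) give $e(g_\sigma)\le8\eta+\frac{2\delta}3e(A_\sigma)$. Also $\langle g_\sigma,\psi_\sigma\rangle=\delta/3$. Thus

$$
\mathbb E\langle S(g_\sigma),\psi_\sigma\rangle\ge\frac\delta3-\frac\delta6-8\eta.\qquad∎
$$

### A.5 Proof of Lemma 4.4

We use the hypercube prior of Assouad (1983), although here the target $f_0$ does not depend on $\sigma$. Draw $\sigma$ uniformly, and then draw the data under the split $(g_l^\sigma)$.

The counts $(n_l)$ are independent of $\sigma$. Given $\sigma$ and the counts, the datasets are independent. The $n_I$ points held by the institutions in $I$ are then i.i.d. from $f_0(1+\delta\psi_\sigma)$. Define two $\sigma$-fields:

- $\mathcal V$ is generated by the counts, $\omega$ and $(D_l)_{l\in I}$.
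- $\mathcal W$ is generated by the counts, $\omega$, the signs $\sigma$ and $(D_l)_{l\notin I}$.

Let $W_q$ be the sum of $\psi_q(y)$ over the points held by $I$. The likelihood factorizes over the cells, so

$$
\hat\sigma_q:=\mathbb E[\sigma_q\mid\mathcal V]=\tanh(W_q\operatorname{artanh}\delta).
$$

Given $\mathcal W$, the variable $\sigma_qW_q$ is a sum of $n_I$ independent terms. Each equals $\pm1$ with probability $(1\pm\delta)/(2m)$ and is zero otherwise. Hence $\mathbb E[\hat\sigma_q\mid\mathcal W]=\rho\,\sigma_q$, where $\rho$ depends only on $n_I$.

Using $\operatorname{artanh}\delta\le1.1\delta$ for $\delta\le1/2$, we obtain

$$
0\le\rho=\mathbb E[\sigma_q\hat\sigma_q\mid n_I]=\mathbb E[\hat\sigma_q^2\mid n_I]\le1.21\,\delta^2\Big(\frac nm+\frac{n^2\delta^2}{m^2}\Big)<\frac12 .
$$

Put $Z_q=(\hat\sigma_q-\rho\sigma_q)/(1-\rho)$. Then

$$
|Z_q|\le3,\qquad \mathbb E[Z_q\mid\mathcal W]=0,\qquad \mathbb E[Z_q\mid\mathcal V]=\mathbb E[\sigma_q\mid\mathcal V].
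$$

The measure $\hat P^I=\sum_{l\in I}\frac{n_l}n\hat P_l$ is $\mathcal V$-measurable, while $\hat P-\hat P^I-f_0$ is $\mathcal W$-measurable. Therefore

$$
\mathbb E\langle\hat P^I,\psi_\sigma\rangle=\mathbb E\Big\langle\hat P-f_0,\ \sum_qZ_q\psi_q\Big\rangle\le3\,\mathbb E\|\hat P-f_0\|\le3\varepsilon ,
$$

because the $\psi_q$ have disjoint supports. The left side is the quantity in the lemma. ∎

## B Balanced Partitions

Let Assumption 3.3 hold, with $f_0,\dots,f_d$ as in Remark 3.4. Suppose a merging rule has expected error at most $\varepsilon$ on all balanced partitions. We write $\mu\approx\mu'$ when $\|\mu-\mu'\|\le C\varepsilon$, where $C$ depends only on $(d,\beta,\Lambda)$. We construct a $C\varepsilon$-Markov map and then repeat the main proof.

**Reductions.** Apply the construction of Appendix A.1 to a split with all $\int g_l=1/L$. Each part of the random partition has mass with mean $1/L$ and variance at most $\max_Qf(Q)\to0$. Relabeling a set of expected mass $o(1)$ makes the partition exactly balanced and changes the expected error by $o(1)$. So the error bound and (3) hold for all balanced splits.

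Next, permute the learners uniformly at random using $\omega$. This preserves the error bound and makes all the maps $M_l$ equal to one map $M$.

**Additivity around the uniform density.** For bounded $u\ge-1$ with $\int u=0$, define

$$
G(u)=L\Big[M\Big(\frac{1+u}L\Big)-M\Big(\frac1L\Big)\Big].
$$

This measure has mass zero and norm at most $2$. Giving all institutions the same density shows that $LM(1/L)\approx1$. It also shows that $G(u)\approx u$ whenever $1+u\in\mathcal F$. Since $M\ge0$,

$$
\|(1+G(u))_-\|\le\varepsilon. \tag{5}
$$

Let $u_1,u_2,u_3$ be such functions with sum zero. Give each density $(1+u_j)/L$ to $p=\lfloor L/3\rfloor\ge L/5$ institutions, and give $1/L$ to the others. Then (3) implies

$$
\|G(u_1)+G(u_2)+G(u_3)\|\le10\varepsilon. \tag{6}
$$

Since $G(0)=0$, this has three consequences:

- If $u$, $u'$ and $u+u'$ are bounded by $1$ in absolute value, then $G(-u)\approx-G(u)$ and $G(u+u')\approx G(u)+G(u')$.
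- If $|u|\le1$ and $\lambda\in[0,1]$, then $G(\lambda u)\approx\lambda G(u)$, by the proof of Lemma A.1(ii).
- If $-1\le u\le2$, then $G(u)\approx2G(u/2)$, by (6) applied to $(u,-u/2,-u/2)$.

For $|g|\le12$, let $\bar g=\int g$ and define

$$
S(g)=\bar g+24\,G\big((g-\bar g)/24\big).
$$

On this domain $S$ preserves mass. It is additive, and homogeneous for factors in $[0,1]$, up to $C\varepsilon$. Also $S(f_i)\approx f_i$. It remains to prove approximate positivity.

**Positivity.** First suppose that $g\not\equiv0$ and $0\le g\le\min(12,3\bar g)$. Then $u=g/\bar g-1$ takes values in $[-1,2]$, and

$$
S(g)\approx\bar g+2\bar g\,G(u/2)\approx\bar g\,(1+G(u)).
$$

By (5), $S(g)_-\approx0$ for every such $g$.

Fix a smooth function $\chi$ with $|\chi|\le1$, $\int\chi=0$ and $\int\chi_\pm\ge2/5$. For a small constant $a'>0$ we have $1+a'\chi\in\mathcal F$, so $S(\chi)\approx\chi$. Both $\chi_+$ and $\chi_-$ fall under the case just proved, and $S(\chi_+)\approx\chi+S(\chi_-)$.

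Thus $S(\chi_+)$ dominates both $0$ and $\chi$, up to $C\varepsilon$ in norm. It has the same mass as $\chi_+$, so $S(\chi_+)\approx\chi_+$. It follows that $S(\chi_-)\approx\chi_-$.

Now let $0\le g\le2$ be arbitrary. Each function $g+10\chi_\pm$ is at most $12$ and has integral at least $4$. So each measure $S(g)+10\chi_\pm$ has negative part of norm at most $C\varepsilon$. At every point one of $\chi_+,\chi_-$ vanishes, and hence $S(g)_-\approx0$. Therefore $S$ is $\eta$-Markov with $\eta=C\varepsilon$.

**Conclusion.** For small $\varepsilon$, choose $N\asymp\varepsilon^{-1/2}$ and $\delta$ as in the proof of Theorem 3.5. Apply Lemma 4.4 with $\pi_l=1/L$, taking $\kappa_l=1$ for $p$ institutions and $\kappa_l=-1$ for $p$ others. Since $\mathbb E_\sigma\psi_\sigma=0$, this gives

$$
\mathbb E\langle G(\delta\psi_\sigma),\psi_\sigma\rangle\le15\varepsilon.
$$

Because $S(g_\sigma)\approx\frac13+\frac13G(\delta\psi_\sigma)$, Lemma 4.3 yields $\delta\le C\varepsilon$. Hence $n\ge cN^d/\varepsilon^2\ge c'\varepsilon^{-2-d/2}$, which completes the proof of Theorem 3.6(a). ∎

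## C Proofs for the Rerouted Samplers

### C.1 Proof of Lemma 5.1

**Regularity.** For $t\le1$ and $j\le3$, we have $|\nabla^j\phi_t|\le Ct^{-j}\phi_t$. To see this, take the representative $x$ of least norm and differentiate the wrapped Gaussian term by term. The term indexed by $z\in\mathbb Z^d$ is at most

$$
Ct^{-j}(1+|x+z|)^3\,e^{-(|x+z|^2-|x|^2)/2}\,\phi_t(x),
$$

and these bounds are summable uniformly in $x$.

By convolution, $|\nabla^j\phi_t|\le C\tau^{-j}\phi_t$ for all $t\ge\tau$. Together with the heat equation, this gives, in each of the two phases,

$$
|\hat s^l_u|,\ |\hat b_t|\le C\tau^{-1},\qquad|\nabla\hat b_t|\le C\tau^{-2},\qquad|\partial_t\hat b_t|\le C\tau^{-3}. \tag{7}
$$

Note that $\tau$ is a grid point and $h\le\tau^{\beta+4}/t_{\max}\le\tau^2$.

**Routing noise.** Before reduction modulo $1$, one step is a mixture of laws $\mathcal N(x+hV,hI)$, where $\mathbb EV=\hat b_t(x)$ and $|V|\le C/\tau$. Let $V'$ be an independent copy of $V$. The $\chi^2$ divergence of this mixture from the Euler step $\mathcal N(x+h\hat b_t(x),hI)$ is

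$$
\mathbb E\exp\big(h\,(V-\mathbb EV)\cdot(V'-\mathbb EV)\big)-1\le Ch^2\tau^{-4},
$$

because the exponent is bounded and has mean zero. By the chain rule, the KL divergence of the rerouted chain from the Euler chain is at most $Ct_{\max}h\tau^{-4}\le C\tau^\beta$.

**Discretization.** By Girsanov's theorem and (7), the KL divergence between the diffusion and its Euler scheme is at most $Ct_{\max}(h\tau^{-4}+h^2\tau^{-6})\le C\tau^\beta$. Pinsker's inequality and the triangle inequality finish the proof. ∎

### C.2 Proof of Lemma 5.2

**Bias.** Let $\gamma=(\beta-1)/2$ and fix $x$. Call a function of $t\in[0,\nu]$ *regular* if it equals a polynomial of degree below $\gamma$ plus $O(t^\gamma)$. We require the coefficients and the implied constant to be bounded in terms of $(d,\beta,\Lambda)$. Sums and products of regular functions are regular.

Taylor's formula shows that $f_t(x)=\mathbb Ef(x+\sqrt t\xi)$ and $\nabla f_t(x)$ are regular, since odd Gaussian moments vanish. We also have $f_t\ge1/\Lambda$ and $|f_t-f|\le Ct$, so

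$$
\frac1{f_t}=\sum_{j<\nu}\frac{(f-f_t)^j}{f^{j+1}}+O(t^\nu)
$$

is regular. Hence $s_t(x)$ is regular. Lagrange interpolation reproduces polynomials of degree below $\nu$, and the $c_j$ are bounded on $[0,1]$. Therefore

$$
\Big|\sum_jc_j(t/\tau)\,s_{j\tau}(x)-s_t(x)\Big|\le C\tau^{(\beta-1)/2}\qquad(0\le t\le\tau).
$$

**Variance.** Let $u\in[\tau,\nu\tau]$. Since $f\le\Lambda$ and $n\tau^{d/2}=\tau^{-\beta}$, we have at every point

$$
\mathbb E|\hat f_u-f_u|^2\le\frac\Lambda n\int\phi_u^2\le C\tau^\beta,\qquad \mathbb E|\nabla\hat f_u-\nabla f_u|^2\le\frac\Lambda n\int|\nabla\phi_u|^2\le C\tau^{\beta-1}.
$$

Moreover, $|s_u|\le C$ and

$$
\hat s_u-s_u=\frac{(\nabla\hat f_u-\nabla f_u)-s_u(\hat f_u-f_u)}{\hat f_u}.
$$

So the event $\{\hat f_u(x)\ge f_u(x)/2\}$ contributes at most $C\tau^{\beta-1}$ to $\mathbb E|\hat s_u(x)-s_u(x)|^2$.

Since $0\le\phi_u\le C\tau^{-d/2}$, the Chernoff bound shows that the complementary event has probability at most $e^{-c\tau^{-\beta}}$. By (7), it contributes at most $C\tau^{-2}e^{-c\tau^{-\beta}}\le C\tau^{\beta-1}$. Summing over the $\nu$ nodes and adding the squared bias proves the lemma. ∎

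### C.3 Proof of Theorem 3.7(b)

Let $t_j=jh$. Write $x_j$ for the state at level $t_j$ and $l_j$ for the label drawn there. Step (1) reads

$$
\frac{x_{j-1}}{1+t_{j-1}}=\frac{x_j}{1+t_j}+w_j\bar Y_{l_j}+\frac{\sqrt h\,\xi_j}{1+t_{j-1}},\qquad w_j=\frac1{1+t_{j-1}}-\frac1{1+t_j}.
$$

Here $0\le w_j\le h$ and $\sum_jw_j=n/(n+1)$. Given the data and the drawn labels, the output is $\mathcal N(\mu,vI)$, with

$$
\mu=\sum_jw_j\bar Y_{l_j},\qquad v=\frac1{n+1}+\sum_jw_j\,\frac{1+t_j}{1+t_{j-1}}\in[1,1+h].
$$

By Pinsker's inequality, $\|\mathcal N(\mu,vI)-\mathcal N(\theta,I)\|\le|\mu-\theta|+h\sqrt d$.

Let $\bar Y$ be the pooled mean. Then

$$
\mu-\theta=\sum_jw_j(\bar Y_{l_j}-\bar Y)+\frac n{n+1}(\bar Y-\theta)-\frac\theta{n+1}.
$$

Given the data, the terms of the first sum are independent and centered. The conditional second moment of that sum is therefore at most

$$
h\sum_l\frac{n_l}n|\bar Y_l-\bar Y|^2\le\frac hn\sum_i|Y_i-\bar Y|^2,
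$$

whose expectation is at most $hd$. By convexity of the norm, and since $h=1/n$,

$$
\mathbb E\|\hat Q-\mathcal N(\theta,I)\|\le\sqrt{hd}+\sqrt{d/n}+\frac1{n+1}+h\sqrt d\le4\sqrt{d/n}.\qquad∎
$$
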